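\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Ad}{\mathscr A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bq}{\mathbf q}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\bY}{\mathbf Y}
\newcommand{\fm}{\mathfrak m}
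\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ne}{\textup{(N$_{\mathrm e}$)}}
\allowdisplaybreaks

\begin{document}
\title{Open-loop and closed-loop solvability of stochastic linear quadratic problems\\ in a general Markov environment in infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper studies an indefinite stochastic linear-quadratic (SLQ) problem in infinite horizon whose coefficients are bounded Borel functions of a strong Markov process $\alpha$ on a Polish space. For finite Markov chains, open-loop and closed-loop solvability are known to be equivalent. We ask for which processes this remains true, feedback gains being functions of $\alpha$ that are locally square integrable along its paths. If $\alpha$ is independent of the Brownian motion driving the state, the equivalence holds for all data if and only if no integral functional of $\alpha$ explodes with finite energy. If $\alpha$ is generated by that Brownian motion, it holds for all data if and only if bounded excessive functions are continuous along the paths of $\alpha$, a property related to Hunt's hypothesis. Neither result assumes stabilizability or a uniform bound on optimal controls. Under uniform stabilizability, closed-loop solvability is also characterized by a constrained Riccati equation and a linear backward stochastic differential equation (BSDE). The equivalence is verified for non-explosive jump processes, symmetric processes with absolutely continuous resolvent, and non-explosive smooth elliptic diffusions. It fails for an ergodic Gaussian diffusion with smooth transition densities.

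\section{Introduction}

Let $E$ be a Polish space, and let $\Omega$ be the space of pairs $(\alpha,W)$, where $\alpha$ is a c\`adl\`ag path in $E$ and $W$ is a continuous path in $\R^d$ with $W(0)=0$. Write $\mathbb F^0=(\F^0_t)$ for the filtration generated by the coordinates and $\vartheta_t(\alpha,W)=(\alpha_{t+\cdot},W(t+\cdot)-W(t))$ for the shifts. A \emph{Markov environment} is a Borel family $(\PP_y)_{y\in E}$ of probability measures on $\Omega$ such that, under $\PP_y$, $\alpha_0=y$, $W$ is a standard Brownian motion, and
\begin{equation}\label{markov}
\E_y[F\circ\vartheta_\tau\mid\F^0_{\tau+}]=\E_{\alpha_\tau}F\quad\text{on }\{\tau<\infty\}
\end{equation}
for all bounded Borel $F$ and all $(\F^0_{t+})$-stopping times $\tau$. Two couplings of $\alpha$ and $W$ are of special interest. The environment is \emph{independent} if $\alpha$ and $W$ are independent under every $\PP_y$, as in regime-switching models. It is \emph{Brownian} if, under every $\PP_y$, $\alpha$ is adapted to the augmented filtration of $W$, as in factor models.

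Let $(\F_t)$ be the usual augmentation of $\mathbb F^0$ under $\PP_y$. We denote by $L^2_y$ the Hilbert space of progressively measurable processes, of the size required by the context, with inner product $\ip{\varphi}{\psi}_y=\E_y\int_0^\infty\ip{\varphi}{\psi}dt$ and norm $\|\cdot\|_y$. The symmetric $n\times n$ matrices form the space $\mathbb S^n$, and $M^\dagger$ is the Moore--Penrose inverse of $M$. A repeated index $k$ is summed over $1,\dots,d$.

Consider the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=[A(\alpha_t)X+B(\alpha_t)u+b]\,dt+[C_k(\alpha_t)X+D_k(\alpha_t)u+\sigma_k]\,dW_k,\qquad t\ge0,\\
X(0)&=x\in\R^n,\qquad \alpha_0=y\in E,
\end{aligned}\right.
\end{equation}
with an $\R^m$-valued control $u$. The cost of the pair $z=(X,u)$ is
\begin{equation}\label{cost}
J(z)=\E_y\int_0^\infty\big[\ip{\bQ(\alpha_t)z}{z}+2\ip{\bq}{z}\big]dt,\qquad
\bQ=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix},\quad \bq=\begin{pmatrix}q\\ \rho\end{pmatrix}.
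\end{equation}
Throughout, $A,B,C_k,D_k$ and $\bQ$ are bounded Borel functions on $E$. The matrix $\bQ$ is symmetric and may be indefinite. For each $y$, the terms $b,\sigma_k,q,\rho$ are given elements of $L^2_y$. The set of \emph{admissible pairs} is
\[
\Ad(x,y)=\{z=(X,u)\in L^2_y:\ z\text{ solves \eqref{state} under }\PP_y\}.
\]

\noindent\textbf{Problem (E-SLQ).} Given $(x,y)\in\R^n\times E$, find $z^*\in\Ad(x,y)$ such that
\[
J(z^*)=\inf_{z\in\Ad(x,y)}J(z)=:V(x,y).
\]
When $b,\sigma_k,q,\rho$ vanish, we write $\Ad^0$, $J^0$, $V^0$ and Problem (E-SLQ)$^0$.

Indefinite SLQ problems in infinite horizon were treated by Ait Rami, Zhou and Moore \cite{AZM} and, for finite chains, by Li, Zhou and Ait Rami \cite{LZA}. On a finite horizon, Sun, Li and Yong \cite{SLY} showed that optimal controls may exist at every initial pair although no optimal feedback exists. Wang, Sun and Yong \cite{WSY} then represented such controls by gains that may blow up at the terminal time. For random coefficients, L\"u, Wang and Zhang \cite{LWZ} gave a solvable problem with no optimal feedback and related feedback to the stochastic Riccati equation. Feedback representations are known under definiteness \cite{Tang} and under uniform convexity \cite{SXY}.

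The infinite horizon behaves differently. Sun and Yong \cite{SY} proved that, for a stabilizable system with constant coefficients, open-loop solvability, closed-loop solvability and a Riccati condition are equivalent. Wu, Li and Zhang \cite{WLZ} proved the same for coefficients modulated by a finite irreducible Markov chain. Later work adds mean-field terms \cite{MWY,MWWY} or jumps of the state at switching times \cite{DWXZ}, still with a finite chain. Countable chains were studied, with definite weights, by Fragoso and Baczynski \cite{FB}.

The closest result to ours is the main theorem of \cite[Section 5]{WLZ}. Its proof bounds regularized gains regime by regime, using coupled Lyapunov equations, and the equivalence is attributed there to time invariance. That argument is not available for a process without holding states, and time invariance turns out to be insufficient. We compare our results with \cite{WLZ} below. Conditions (N) and \Ne\ are introduced in Definition \ref{def-rate} and involve only the law of $\alpha$.
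\begin{itemize}
\item The finite chain is replaced by any environment satisfying the non-explosion condition (N), or any independent environment satisfying the weaker condition \Ne. Open-loop solvability at the deterministic initial pairs $(x,y)$ then yields an optimal gain that is a Borel function of $\alpha$ and is locally square integrable along paths (Theorem \ref{main}(a)). No stabilizability, irreducibility or uniformity in $y$ is assumed.
\item The Riccati and BSDE characterization of closed-loop solvability extends to every environment, for uniformly stabilizable systems (Theorem \ref{main}(b)). For finite chains we recover the theorem of \cite{WLZ}.
\item The conditions cannot be weakened. The equivalence holds for all data in an independent environment if and only if \Ne\ holds. In a Brownian environment it holds for all data if and only if (N) holds, and this happens exactly when bounded excessive functions are continuous along paths (Theorem \ref{sharp}).
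\item Condition (N) holds for non-explosive jump processes, symmetric processes with absolutely continuous resolvent, and non-explosive smooth elliptic diffusions. Condition \Ne\ holds for a class of L\'evy processes, some of which violate (N). Linear Gaussian environments are classified completely (Section \ref{sec-ex}).
\end{itemize}
We do not treat jumps of the state or mean-field terms. For couplings that are neither independent nor Brownian, we prove only that (N) is sufficient and that \Ne\ is necessary.

Several ingredients are adapted from earlier work. Obtaining a Markov property by selecting among minimizers with a second criterion goes back to Krylov \cite{Krylov}. We implement it with measurable fields of Hilbert spaces \cite{Dixmier}. The gain is found by differentiation in time, as in Motoo's theorem on additive functionals (see \cite{Sharpe}). The construction of the Riccati solution as the adjoint process times the inverse of the optimal flow follows \cite{Tang,LWZ}. For one-dimensional Brownian motion, (N) is a consequence of the Engelbert--Schmidt zero-one law \cite{ES}.

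Section \ref{sec-pre} contains the basic estimates and the conditions on $\alpha$. Section \ref{sec-ad} defines the two notions of solvability. Section \ref{sec-open} studies open-loop optimal pairs, and Section \ref{sec-main} proves the main theorem. Section \ref{sec-sharp} establishes necessity, and Section \ref{sec-ex} gives examples.

\section{Stability and explosion in infinite horizon}\label{sec-pre}

We usually omit the argument $\alpha_t$. Matrices carry the operator norm, $c$ denotes a positive constant that may change from line to line, and ``a.e.'' refers to $dt\otimes\PP_y$. A process $\varphi$ is \emph{locally square integrable} if $\int_0^t|\varphi|^2ds<\infty$ a.s.\ for every $t$. Each element of $L^2_y$ has an $\mathbb F^0$-predictable version, which we use when needed. States are taken in their continuous versions.

Let $\omega\otimes_t\omega'$ be the path that follows $\omega$ before time $t$ and $\omega'$ afterwards, with the Brownian increments of $\omega'$ added to $W(t,\omega)$. By \eqref{markov}, $\PP_y$ is the image of $\PP_y(d\omega)\PP_{\alpha_t(\omega)}(d\omega')$ under this map. Put $\varphi^{t,\omega}(s,\omega')=\varphi(t+s,\omega\otimes_t\omega')$.

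\begin{lemma}\label{cond}
Fix $y\in E$.
\begin{enumerate}
\item[(i)] Let $z=(X,u)\in L^2_y$, and let $\xi$ be square integrable and $\F^0_t$-measurable. Then $z$ solves the homogeneous state equation on $[t,\infty)$ with $X(t)=\xi$ if and only if $z^{t,\omega}\in\Ad^0(\xi(\omega),\alpha_t(\omega))$ for $\PP_y$-almost all $\omega$.
\item[(ii)] If $\varphi\in L^2_y$, then for almost every $t$ we have $j\,\E_y[\int_t^{t+1/j}\varphi\,ds\mid\F_t]\to\varphi(t)$ a.s.\ as $j\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), it suffices to see that fixing $\omega$ turns $\int_t^{t+\cdot}\gamma\,dW$ into $\int_0^\cdot\gamma^{t,\omega}dW$ under $\PP_{\alpha_t(\omega)}$, for almost all $\omega$. This is clear for step processes. For general $\gamma\in L^2_y$, approximate by step processes with summable errors and use Fubini's theorem (compare \cite{CTT}).

For (ii), the averages converge a.e.\ by Lebesgue's theorem. They are dominated by the Hardy--Littlewood maximal function of $\varphi$ in time, which belongs to $L^2(dt\otimes\PP_y)$. For almost every $t$, conditional dominated convergence therefore applies.
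\end{proof}

A \emph{gain} is a Borel map $\Theta:E\to\R^{m\times n}$ such that $\Theta(\alpha)$ is locally square integrable under every $\PP_y$. For a gain $\Theta$ and a locally square integrable $\nu$, equation \eqref{state} with $u=\Theta X+\nu$ has a unique continuous solution. The solution $\Phi_\Theta$ of
\begin{equation}\label{flow}
d\Phi=(A+B\Theta)\Phi\,dt+(C_k+D_k\Theta)\Phi\,dW_k,\qquad\Phi(0)=I,
\end{equation}
is invertible at all times, and its inverse is a continuous It\^o process \cite[Chapter V]{Protter}. The following assumption is used only for the adjoint and Riccati equations.

\smallskip
\noindent\textbf{(H1)} There are a bounded gain $\Sigma$ and $c,\delta>0$ such that $\E_y|\Phi_\Sigma(t)|^2\le ce^{-\delta t}$ for all $y$ and $t$.

\begin{lemma}\label{est}
\begin{enumerate}
\item[(i)] If $d\xi=\beta\,dt+\gamma_kdW_k$ with $\xi(0)$ deterministic and $\xi,\beta,\gamma\in L^2_y$, then $\E_y\sup_t|\xi(t)|^2<\infty$ and $\xi(t)\to0$ a.s.\ as $t\to\infty$.
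\item[(ii)] Under (H1), for $f,g\in L^2_y$ the solution $\xi^{f,g}$ of
\[
d\xi=[(A+B\Sigma)\xi+f]\,dt+[(C_k+D_k\Sigma)\xi+g_k]\,dW_k,\qquad\xi(0)=0,
\]
satisfies $\|\xi^{f,g}\|_y\le c(\|f\|_y+\|g\|_y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) It\^o's formula for $|\xi|^2$ and the Burkholder--Davis--Gundy inequality give the bound and show that $|\xi(t)|^2$ converges a.s. The limit is zero because $\xi\in L^2_y$.

(ii) Choose $h$ with $\E_y|\Phi_\Sigma(h)|^2\le1/4$ for all $y$. Put $a_j^2=\E_y|\xi(jh)|^2$ and $b_j^2=\E_y\int_{jh}^{(j+1)h}(|f|^2+|g|^2)dt$. On $[jh,(j+1)h]$, split $\xi$ into the unforced solution starting from $\xi(jh)$ and the forced solution starting from zero. The Markov property and the usual finite-horizon estimate give
\[
a_{j+1}\le\tfrac12a_j+cb_j,\qquad \E_y\int_{jh}^{(j+1)h}|\xi|^2dt\le c(a_j^2+b_j^2).
\]
The first inequality yields $\sum a_j^2\le c\sum b_j^2$. Summing the second completes the proof.
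\end{proof}

Let $\cI_y$ be the class of c\`adl\`ag adapted processes of the form
\[
dY=f\,dt+Z_kdW_k+dN,
\]
where $f$ is locally integrable along paths, $Z$ is locally square integrable, and $N$ is a local martingale with $[N,W_k]=0$ for every $k$. This decomposition is unique, and $\cI_y$ is stable under multiplication by continuous It\^o processes. The symbol $N$ will stand for any such local martingale. Let $\cS^2_y$ consist of all $Y\in\cI_y\cap L^2_y$ with $\E_y\sup_t|Y(t)|^2<\infty$.

We turn to the environment. For a Borel function $\theta:E\to[0,\infty)$, put
\[
T_\theta=\inf\Big\{t\ge0:\int_0^t\theta(\alpha_s)^2ds=\infty\Big\}.
\]
This is an $(\F^0_{t+})$-stopping time. It satisfies $T_\theta\le t+T_\theta\circ\vartheta_t$, with equality on $\{t<T_\theta\}$.

\begin{definition}\label{def-rate}
The function $\theta$ is a \emph{rate} if $\PP_y(T_\theta>0)=1$ for every $y$. A rate is \emph{explosive} if $\PP_y(T_\theta<\infty)>0$ for some $y$. It has \emph{finite energy} if, for some $\lambda>0$,
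\begin{equation}\label{energy}
v(y):=\E_y\int_0^{T_\theta}\theta(\alpha_t)^2\cE(t)\,dt<\infty\quad\text{for all }y,\qquad
\cE(t):=\exp\Big(-2\lambda t-2\int_0^t\theta(\alpha_s)ds\Big).
\end{equation}
We consider the following two conditions.

\noindent\textbf{(N)} There is no explosive rate.

\noindent\textbf{(N$_{\mathbf e}$)} There is no explosive rate of finite energy.
\end{definition}

\begin{lemma}\label{rate}
Let $\theta$ be a rate and $T=T_\theta$.
\begin{enumerate}
\item[(i)] Almost surely on $\{T<\infty\}$ we have $\int_0^T\theta(\alpha_s)^2ds=\infty$. If $\theta$ has finite energy, then also $\int_0^T\theta(\alpha_s)ds=\infty$ there.
\item[(ii)] Let $\fm$ be a measure such that the resolvent measure $\int_0^\infty e^{-s}\PP_y(\alpha_s\in\cdot)\,ds$ is absolutely continuous with respect to $\fm$ for every $y$. If $\PP_y(T<\infty)=0$ for $\fm$-almost all $y$, then $\theta$ is not explosive.
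\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $T<\infty$ and $\int_0^T\theta^2ds<\infty$, then $T\circ\vartheta_T=0$. By \eqref{markov} this event is null. If $T<\infty$ and $\int_0^T\theta\,ds<\infty$, then $\cE$ is bounded below on $[0,T]$, so the integral in \eqref{energy} diverges.

(ii) For every $y$ and almost every $s$, we have $\PP_y(s<T<\infty)\le\E_y[\PP_{\alpha_s}(T<\infty)]=0$. Let $s\downarrow0$.
\end{proof}

\section{Admissible pairs and closed-loop strategies}\label{sec-ad}

\begin{definition}
\begin{enumerate}
\item[(i)] Problem (E-SLQ) is \emph{convex at $y$} if $J^0\ge0$ on $\Ad^0(0,y)$. It is \emph{open-loop solvable} if it has an optimal pair at every $(x,y)$.
\item[(ii)] A \emph{closed-loop strategy} $(\Theta,\nu)$ consists of a gain $\Theta$ and, for each $y$, a locally square integrable progressively measurable process $\nu$ that does not depend on $x$. Its \emph{outcome} at $(x,y)$ is the solution $(X,u)$ of \eqref{state} with $u=\Theta(\alpha)X+\nu$.
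\item[(iii)] The strategy is \emph{optimal} if its outcome is admissible and optimal at every $(x,y)$. The problem is \emph{closed-loop solvable} if an optimal strategy exists.
\end{enumerate}
\end{definition}

If $E$ is finite, every gain is bounded, so $\nu=u-\Theta X\in L^2_y$ for admissible outcomes. The definition then agrees with that of \cite{WLZ}. If $\alpha_t=y+t$, gains are locally square integrable functions of time, as in \cite{SLY}. Bounded gains do not suffice in general; see Example \ref{ex-unb}.

\begin{lemma}\label{var}
A pair $z\in\Ad(x,y)$ is optimal if and only if the problem is convex at $y$ and
\begin{equation}\label{first}
\ip{\bQ z+\bq}{w}_y=0\qquad\text{for all }w\in\Ad^0(0,y).
\end{equation}
If $z^\circ$ is optimal at $(0,y)$, then $z$ is optimal at $(x,y)$ if and only if $z-z^\circ$ is optimal for Problem (E-SLQ)$^0$ at $(x,y)$.
\end{lemma}
\begin{proof}
We have $\Ad(x,y)=z+\Ad^0(0,y)$ and
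\[
J(z+sw)-J(z)=2s\ip{\bQ z+\bq}{w}_y+s^2J^0(w),\qquad s\in\R.
\]
This proves the first assertion. The second follows by subtracting the conditions \eqref{first} for $z$ and $z^\circ$.
\end{proof}

In particular, open-loop solvability passes to Problem (E-SLQ)$^0$. Also, if $(\Theta,\nu)$ is an optimal strategy, then $(\Phi_\Theta x,\Theta\Phi_\Theta x)$ is optimal for Problem (E-SLQ)$^0$ at every $(x,y)$.

\section{Open-loop solvability of Problem (E-SLQ)}\label{sec-open}

A process $Y\in\cI_y$ is an \emph{adjoint process} of $z=(X,u)$ if
\begin{equation}\label{adj}
\left\{\begin{aligned}
&dY=-[A^\top Y+C_k^\top Z_k+QX+S^\top u+q]\,dt+Z_kdW_k+dN,\\
&B^\top Y+D_k^\top Z_k+SX+Ru+\rho=0\quad\text{a.e.}
\end{aligned}\right.
\end{equation}

\begin{proposition}\label{mp}
Let $z\in\Ad(x,y)$.
\begin{enumerate}
\item[(i)] If $z$ has an adjoint process $Y\in\cS^2_y$, then for every $x'$, every $w=(\xi,v)\in\Ad^0(x',y)$ and every $t$,
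\begin{equation}\label{dual}
\ip{Y(t)}{\xi(t)}=\E_y\Big[\int_t^\infty\ip{\bQ z+\bq}{w}\,ds\ \Big|\ \F_t\Big].
\end{equation}
In particular, $z$ is optimal if the problem is convex at $y$.
\item[(ii)] If (H1) holds and $z$ is optimal, then $z$ has an adjoint process in $\cS^2_y$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By It\^o's formula, $\ip{Y(t)}{\xi(t)}+\int_0^t\ip{\bQ z+\bq}{w}ds$ is a local martingale. By Lemma \ref{est}(i), it is dominated by an integrable variable and $\ip{Y(t)}{\xi(t)}\to0$. This proves \eqref{dual}. Taking $x'=0$ and $t=0$ gives \eqref{first}.

(ii) Write $\bQ z+\bq=(p,r)$. By Lemma \ref{est}(ii) and the Riesz theorem, there are $Y,Z\in L^2_y$ such that
\[
\ip{p+\Sigma^\top r}{\xi^{f,g}}_y=\ip{Y}{f}_y+\ip{Z_k}{g_k}_y\qquad\text{for all }f,g\in L^2_y.
\]
Let $d\xi=\beta\,dt+\gamma_kdW_k$, $\xi(0)=0$, with $\xi,\beta,\gamma\in L^2_y$, and let $v\in L^2_y$. Put $f=\beta-A\xi-Bv$ and $g_k=\gamma_k-C_k\xi-D_kv$. Then $(\xi-\xi^{f,g},v-\Sigma\xi^{f,g})\in\Ad^0(0,y)$, so \eqref{first} gives
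\begin{equation}\label{lagr}
\ip{p}{\xi}_y+\ip{r}{v}_y=\ip{Y}{\beta-A\xi-Bv}_y+\ip{Z_k}{\gamma_k-C_k\xi-D_kv}_y.
\end{equation}
The choice $\xi=0$ yields the second line of \eqref{adj}.

Next, for arbitrary $f,g\in L^2_y$, take $v=0$ and $d\xi=(f-\xi)dt+g_kdW_k$. With $F=p+A^\top Y+C_k^\top Z_k$, identity \eqref{lagr} reads
\begin{equation}\label{lagr2}
\ip{F+Y}{\xi}_y=\ip{Y}{f}_y+\ip{Z_k}{g_k}_y.
\end{equation}
Let $\widetilde Y$ be the c\`adl\`ag version of $\E_y[\int_t^\infty e^{t-s}(F+Y)(s)ds\mid\F_t]$. Young's and Doob's inequalities and the Kunita--Watanabe decomposition show that $\widetilde Y\in\cS^2_y$ and
\[
d\widetilde Y=(\widetilde Y-F-Y)\,dt+\widetilde Z_kdW_k+dN,
\]
with $\E_y\int_0^t|\widetilde Z|^2ds<\infty$ for all $t$. If $g$ has bounded support in time, It\^o's formula for $\ip{\widetilde Y}{\xi}$ gives \eqref{lagr2} with $(\widetilde Y,\widetilde Z)$ on the right. Hence $(\widetilde Y,\widetilde Z)=(Y,Z)$ a.e., and $\widetilde Y$ solves \eqref{adj}.
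\end{proof}

In the rest of this section, \emph{Problem (E-SLQ)$^0$ is assumed to be open-loop solvable}; (H1) is not needed. Optimal pairs need not be unique, so we select the one of least norm.

\begin{proposition}\label{select}
There is an $\mathbb F^0$-predictable $\R^{(n+m)\times n}$-valued process $\Xi=\binom{\bX}{\bU}$ such that, for every $(x,y)$, $\Xi x$ is the unique optimal pair of least norm in $\Ad^0(x,y)$. Consequently
\begin{equation}\label{Pdef}
V^0(x,y)=\ip{P(y)x}{x},\qquad P(y):=\E_y\int_0^\infty\Xi^\top\bQ\,\Xi\,dt,
\end{equation}
and $P:E\to\mathbb S^n$ is Borel.
\end{proposition}
\begin{proof}
The $\sigma$-fields $\F^0_r$ are countably generated. Let $(e^j)$ enumerate the products of a coordinate vector and $\one_{(r,r']}\one_H$, where $r<r'$ are rational and $H$ runs through a countable algebra generating $\F^0_r$. This sequence is total in $L^2_y$ for every $y$. Call a family $z_y\in L^2_y$, $y\in E$, a \emph{Borel field} if $y\mapsto\ip{z_y}{e^j}_y$ is Borel for every $j$.

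Suppose that a system $\ip{z}{g^j}_y=c_j$, $j\ge1$, has a solution in $L^2_y$. Its solution of least norm is
\begin{equation}\label{gram}
\lim_{l\to\infty}\sum_{i,j\le l}(\Gamma_l^\dagger)_{ij}\,c_j\,g^i,\qquad\Gamma_l=(\ip{g^i}{g^j}_y)_{i,j\le l}.
\end{equation}
Indeed, the finite sum is the projection of any solution onto the span of $g^1,\dots,g^l$.

Taking $g^j=e^j$ shows that a Borel field is a limit of finite combinations of the $e^j$ with Borel coefficients. Thus inner products of Borel fields are Borel. Choose, in a Borel way, approximants with errors at most $2^{-l}$, substitute $y=\alpha_0$, and take the pointwise limit where it exists. This represents the field by a single $\mathbb F^0$-predictable process. Conversely, an $\mathbb F^0$-progressive process lying in every $L^2_y$ is a Borel field. Finally, if the $g^j$ are Borel fields and the $c_j$ are Borel functions of $y$, then \eqref{gram} is a Borel field.

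Let $(\bar e^j)$ be the $\R^n$-valued analogue of $(e^j)$, and define bounded functionals on $L^2_y$ by
\[
\ell^j_y(X,u)=\E_y\int_0^\infty\Big\langle\bar e^j(t),\,X(t)-\int_0^t(AX+Bu)ds-\int_0^t(C_kX+D_ku)dW_k\Big\rangle dt.
\]
The map $y\mapsto\ell^j_y(e^i)$ is Borel. For the stochastic integral this is clear when the integrand is a step process, and it extends to bounded predictable integrands by the monotone class theorem. Hence the Riesz representatives $g^j_y$ of $\ell^j_y$ are Borel fields, and
\[
\Ad^0(x,y)=\Big\{z\in L^2_y:\ \ip{z}{g^j_y}_y=\Big\langle x,\E_y\int_0^\infty\bar e^jdt\Big\rangle\text{ for all }j\Big\}.
\]
The projection $w^i_y$ of $e^i$ onto $\Ad^0(0,y)$ equals $e^i$ minus the least-norm solution of $\ip{z}{g^j_y}_y=\ip{e^i}{g^j_y}_y$, $j\ge1$. So $w^i_y$ and $\bQ w^i_y$ are Borel fields, and the $w^i_y$ are total in $\Ad^0(0,y)$.

By Lemma \ref{var}, the optimal pairs are the elements of $\Ad^0(x,y)$ with $\ip{z}{\bQ w^i_y}_y=0$ for all $i$. This is again a countable system with Borel data, and it is solvable by assumption. By \eqref{gram}, its least-norm solution is a Borel field that depends linearly on $x$.
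\end{proof}

\begin{proposition}\label{dpp}
Let $z=(X,u)$ be optimal for Problem (E-SLQ)$^0$ at $(x,y)$, and let $t\ge0$. Then
\begin{equation}\label{dp}
\E_y\Big[\int_t^\infty\ip{\bQ z}{z}ds\ \Big|\ \F_t\Big]=\ip{P(\alpha_t)X(t)}{X(t)}\quad\text{a.s.}
\end{equation}
If $z=\Xi x$, then $z^{t,\omega}=\Xi X(t,\omega)$ in $L^2_{\alpha_t(\omega)}$ for almost all $\omega$.
\end{proposition}
\begin{proof}
Let $H_l=\{\|\Xi\|_{\alpha_t}\le l\}\in\F^0_t$; these events increase to $\Omega$. Define $\tilde z(s)=(\Xi(s-t)\circ\vartheta_t)X(t)$ on $H_l$ for $s>t$, and $\tilde z=z$ elsewhere. The restriction to $H_l$ makes $\tilde z$ square integrable, so $\tilde z\in\Ad^0(x,y)$ by Lemma \ref{cond}(i). Therefore
\[
0\le J^0(\tilde z)-J^0(z)=\E_y\big[\one_{H_l}\big(V^0(X(t),\alpha_t)-J^0(z^{t,\omega})\big)\big],
\]
where the inner cost is computed under $\PP_{\alpha_t(\omega)}$. The integrand is nonpositive, since $z^{t,\omega}\in\Ad^0(X(t),\alpha_t)$. Hence $\tilde z$ is optimal, and $z^{t,\omega}$ is optimal for almost all $\omega\in H_l$. Letting $l\to\infty$ gives \eqref{dp}.

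Since $z^{t,\omega}$ is optimal, we also have
\[
\|\tilde z\|_y^2-\|z\|_y^2=\E_y\big[\one_{H_l}\big(\|\Xi X(t,\omega)\|_{\alpha_t}^2-\|z^{t,\omega}\|_{\alpha_t}^2\big)\big]\le0.
\]
If $z=\Xi x$, uniqueness of the least-norm optimal pair forces $\tilde z=z$.
\end{proof}

The next result identifies the only obstruction to closed-loop solvability.

\begin{proposition}\label{feedback}
There is a Borel map $\Theta:E\to\R^{m\times n}$ with the following properties.
\begin{enumerate}
\item[(i)] Under every $\PP_y$, the time $\tau=\inf\{t:\det\bX(t)=0\}$ equals $T_{|\Theta|}$ a.s., and $\bU=\Theta(\alpha)\bX$ a.e.\ on $[0,\tau)$. In particular, $|\Theta|$ is a rate.
\item[(ii)] If the environment is independent, then the rate $\theta=(1+\sup_E|B|)|\Theta|$ has finite energy.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The functions $K_j(y)=j\,\E_y\int_0^{1/j}\bU\,ds$ are Borel. Put $\Theta=\lim_jK_j$ where the limit exists and is finite, and $\Theta=0$ elsewhere. By Proposition \ref{dpp},
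\[
j\,\E_y\Big[\int_t^{t+1/j}\bU\,ds\ \Big|\ \F_t\Big]=K_j(\alpha_t)\bX(t).
\]
Lemma \ref{cond}(ii) gives $K_j(\alpha_t)\bX(t)\to\bU(t)$ a.e. For $t<\tau$ the matrix $\bX(t)$ is invertible, so $K_j(\alpha_t)$ converges and $\Theta(\alpha_t)=\bU(t)\bX(t)^{-1}$.

Write $T=T_{|\Theta|}$. Since $\bX$ is continuous and $\bX(0)=I$, we obtain $T\ge\tau>0$. Conversely, let $T_j=j\wedge\inf\{t:\int_0^t|\Theta|^2ds\ge j\}$, so that $T_j\uparrow T$. The solution of \eqref{flow} with $\Theta\one_{[0,T_j]}$ in place of $\Theta$ is invertible at all times. By uniqueness it agrees with $\bX$ on $[0,\tau\wedge T_j]$. Hence $\tau>T_j$ for every $j$, and $\tau=T$.

(ii) Integrate out $W$, and write $\bar X=\E_y[\bX\mid\alpha]$ and $\bar U=\E_y[\bU\mid\alpha]$, where the conditioning is on the whole path of $\alpha$. By independence the stochastic integral has zero conditional mean, so $\bar X(t)=I+\int_0^t(A\bar X+B\bar U)ds$.

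The time $T$ depends only on $\alpha$. Thus $\bar U=\Theta\bar X$ a.e.\ on $[0,T)$, and $\bar X'=(A+B\Theta)\bar X$ there. With $\lambda=1+\sup_E|A|$, Gronwall's inequality for the inverse gives
\[
|\bar X(t)^{-1}|\le\exp\Big(\lambda t+\int_0^t\theta\,ds\Big)=\cE(t)^{-1/2},\qquad t<T.
\]
It follows that $|\Theta|^2\cE\le|\Theta\bar X|^2=|\bar U|^2$ a.e.\ on $[0,T)$. By Jensen's inequality, $v(y)\le c\|\bU\|_y^2<\infty$.
\end{proof}

\section{Equivalence of open-loop and closed-loop solvability}\label{sec-main}

For an $\mathbb S^n$-valued process $P\in\cI_y$, write $dP=G\,dt+\Lambda_kdW_k+dN$ and set
\begin{align*}
\cM&=PA+A^\top P+C_k^\top PC_k+\Lambda_kC_k+C_k^\top\Lambda_k+Q,\\
\cL&=PB+C_k^\top PD_k+\Lambda_kD_k+S^\top,\qquad\qquad \cN=R+D_k^\top PD_k.
\end{align*}
The constrained Riccati equation is
\begin{equation}\label{ric}
G+\cM-\cL\cN^\dagger\cL^\top=0,\qquad\cL(I-\cN\cN^\dagger)=0,\qquad\cN\ge0\qquad\text{a.e.}
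\end{equation}

\begin{definition}\label{def-stab}
A Borel map $P:E\to\mathbb S^n$ with $P\le cI$ is a \emph{stabilizing solution} of \eqref{ric} if the following hold.
\begin{enumerate}
\item[(i)] For every $y$, the process $P(\alpha)$ has a modification in $\cI_y$, again written $P$, that satisfies \eqref{ric}.
\item[(ii)] There is a gain $\Theta$ such that, for every $y$,
\[
\cN\Theta(\alpha)=-\cL^\top\ \text{a.e.},\qquad(\Phi_\Theta,\Theta\Phi_\Theta)\in L^2_y,\qquad P\Phi_\Theta\in\cS^2_y.
\]
\end{enumerate}
Such a $\Theta$ is called a \emph{stabilizing gain} for $P$.
\end{definition}

The inhomogeneous terms enter through the BSDE
\begin{equation}\label{eta}
\begin{aligned}
d\eta&=-\big[A^\top\eta+C_k^\top(\zeta_k+P\sigma_k)+\Lambda_k\sigma_k+Pb+q-\cL\cN^\dagger\tilde\rho\,\big]dt+\zeta_kdW_k+dN,\\
\tilde\rho&:=B^\top\eta+D_k^\top(\zeta_k+P\sigma_k)+\rho.
\end{aligned}
\end{equation}

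\begin{theorem}\label{main}
Consider the following statements.
\begin{enumerate}
\item[(i)] Problem (E-SLQ) is open-loop solvable.
\item[(ii)] Problem (E-SLQ) is closed-loop solvable.
\item[(iii)] Equation \eqref{ric} has a stabilizing solution $P$ with a stabilizing gain $\Theta$. Moreover, for every $y$ there are a solution $\eta\in\cI_y$ of \eqref{eta} and a locally square integrable $\nu$ such that
\begin{equation}\label{nu}
\cN\nu=-\tilde\rho\ \text{ a.e.},\qquad (X^\circ,u^\circ)\in L^2_y,\qquad PX^\circ+\eta\in\cS^2_y,
\end{equation}
where $(X^\circ,u^\circ)$ is the outcome of $(\Theta,\nu)$ at $(0,y)$.
\end{enumerate}
\textup{(a)} Suppose that \textup{(N)} holds, or that the environment is independent and \Ne\ holds. Then (i) and (ii) are equivalent.

\noindent\textup{(b)} Suppose that \textup{(H1)} holds, in an arbitrary environment. Then (ii) and (iii) are equivalent. When they hold, the stabilizing solution is unique, the optimal strategies are exactly the pairs $(\Theta,\nu)$ described in (iii), and
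\begin{equation}\label{value}
V^0(x,y)=\ip{P(y)x}{x},\qquad V(x,y)=\ip{P(y)x}{x}+2\E_y\ip{\eta(0)}{x}+J(X^\circ,u^\circ).
\end{equation}
\end{theorem}

\begin{remark}
Let $\alpha$ be a finite chain with generator $(\pi_{ij})$. Then (N) holds trivially, and (H1) is the $L^2$-stabilizability assumption of \cite{WLZ}, by Section 2 of that paper. Here $\Lambda=0$ and $G=\sum_j\pi_{\alpha_tj}P(j)$. Since every state is holding, \eqref{ric} is the system of coupled algebraic Riccati equations of \cite{WLZ}, and Definition \ref{def-stab} describes its static stabilizing solution. As $P$ and $\Theta$ are bounded, \eqref{nu} can be met exactly when $\eta$ is an $L^2$-stable solution with $\tilde\rho$ in the range of $\cN$. Thus Theorem \ref{main} contains the three equivalences of \cite{WLZ}.
\end{remark}

The proof of part (b) uses two algebraic identities.

\begin{lemma}\label{alg}
Let $P\in\cI_y$ be symmetric. Let $(X,u)$ solve \eqref{state} with $u$ locally square integrable, and let $\eta\in\cI_y$ satisfy $d\eta=-h\,dt+\zeta_kdW_k+dN$. Put
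\[
h_0=A^\top\eta+C_k^\top(\zeta_k+P\sigma_k)+\Lambda_k\sigma_k+Pb+q.
\]
\begin{enumerate}
\item[(i)] The process $Y=PX+\eta$ satisfies \eqref{adj} if and only if
\begin{equation}\label{alg1}
h=(G+\cM)X+\cL u+h_0,\qquad\cL^\top X+\cN u+\tilde\rho=0\qquad\text{a.e.}
\end{equation}
\item[(ii)] Suppose that a gain $\Theta$ satisfies
\begin{equation}\label{alg2}
G+\cM+\cL\Theta=0,\qquad\cL^\top+\cN\Theta=0\qquad\text{a.e.}
\end{equation}
If $u=\Theta X+\nu$, then \eqref{alg1} is equivalent to \eqref{eta} together with $\cN\nu=-\tilde\rho$. Moreover, for every $w=(\xi,v)\in\Ad^0(0,y)$, the process
\begin{equation}\label{square}
\ip{P(t)\xi(t)}{\xi(t)}+\int_0^t\big[\ip{\bQ w}{w}-\ip{\cN(v-\Theta\xi)}{v-\Theta\xi}\big]ds
\end{equation}
is a local martingale starting from zero.
\end{enumerate}
\end{lemma}
\begin{proof}
By the product rule, the drift of $Y$ is
\[
GX+P(AX+Bu+b)+\Lambda_k(C_kX+D_ku+\sigma_k)-h,
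\]
and $Z_k=\Lambda_kX+P(C_kX+D_ku+\sigma_k)+\zeta_k$. Substitution into \eqref{adj} gives (i).

Under \eqref{alg2}, conditions \eqref{alg1} become $h=h_0+\cL\nu$ and $\cN\nu=-\tilde\rho$. Since $\cL=-\Theta^\top\cN$, we have $\cL=\cL\cN^\dagger\cN$. So the second condition implies $\cL\nu=-\cL\cN^\dagger\tilde\rho$, which proves the first claim in (ii).

The drift of $\ip{P\xi}{\xi}$, added to $\ip{\bQ w}{w}$, equals $\ip{(G+\cM)\xi}{\xi}+2\ip{\cL v}{\xi}+\ip{\cN v}{v}$. By \eqref{alg2}, this is $\ip{\cN(v-\Theta\xi)}{v-\Theta\xi}$.
\end{proof}

Note that \eqref{alg2} is equivalent to the two equalities in \eqref{ric} together with $\cN\Theta=-\cL^\top$.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The implication (ii) $\Rightarrow$ (i) is immediate.

\smallskip
\emph{(i) $\Rightarrow$ (ii) under the hypothesis of (a).} By Lemma \ref{var}, Problem (E-SLQ)$^0$ is open-loop solvable. Let $\Theta$ be given by Proposition \ref{feedback}. Either hypothesis implies that the rate $|\Theta|$ is not explosive. Hence $\Theta$ is a gain, $\tau=\infty$ a.s., and $(\bX,\bU)=(\Phi_\Theta,\Theta\Phi_\Theta)$.

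For each $y$, choose an optimal pair $(X^\circ,u^\circ)$ at $(0,y)$ and put $\nu=u^\circ-\Theta(\alpha)X^\circ$. This process is locally square integrable because $X^\circ$ is continuous. The outcome of $(\Theta,\nu)$ at $(x,y)$ is $(X^\circ,u^\circ)+\Xi x$, which is optimal by Lemma \ref{var}.

\smallskip
\emph{(iii) $\Rightarrow$ (ii).} We first prove convexity. Let $w=(\xi,v)\in\Ad^0(0,y)$, and let $\tau_j\uparrow\infty$ be bounded stopping times that reduce \eqref{square}. Since $P\le cI$ and $\cN\ge0$,
\[
0\le c\,\E_y|\xi(\tau_j)|^2+\E_y\int_0^{\tau_j}\ip{\bQ w}{w}ds.
\]
By Lemma \ref{est}(i), the right side tends to $J^0(w)$. So the problem is convex at $y$.

The outcome of $(\Theta,\nu)$ at $(x,y)$ is $(X,u)=(X^\circ,u^\circ)+w_x$, where $w_x=(\Phi_\Theta x,\Theta\Phi_\Theta x)$. It is admissible. By Lemma \ref{alg}, $PX+\eta\in\cS^2_y$ is an adjoint process of this pair. Proposition \ref{mp}(i) shows that the pair is optimal.

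The same argument with zero inhomogeneous terms and $\eta=0$, $\nu=0$ shows that $w_x$ is optimal for Problem (E-SLQ)$^0$, with adjoint process $P\Phi_\Theta x$. Then \eqref{dual} at $t=0$ gives $V^0(x,y)=J^0(w_x)=\ip{P(y)x}{x}$, so $P$ is unique. Applying \eqref{dual} to $z^\circ=(X^\circ,u^\circ)$ gives $\ip{\bQ z^\circ+\bq}{w_x}_y=\E_y\ip{\eta(0)}{x}$. Expanding $J(z^\circ+w_x)$ now proves \eqref{value}.

\smallskip
\emph{(ii) $\Rightarrow$ (iii) under (H1).} Let $(\Theta,\nu)$ be any optimal strategy, and write $\Phi=\Phi_\Theta$. Define $P$ by \eqref{Pdef}. Testing the cost with the feedback $\Sigma$ shows that $P\le cI$.

The columns of $\binom{\Phi}{\Theta\Phi}$ are optimal for Problem (E-SLQ)$^0$. Fix $y$, and let $\bY\in\cS^2_y$ be the matrix of their adjoint processes, given by Proposition \ref{mp}(ii). By \eqref{dual}, \eqref{dp} and polarization,
\[
\Phi(t)^\top\bY(t)=\Phi(t)^\top P(\alpha_t)\Phi(t)\quad\text{a.s., for each }t.
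\]
Thus $\bY\Phi^{-1}\in\cI_y$ is a modification of $P(\alpha)$, and $P\Phi=\bY\in\cS^2_y$. Lemma \ref{alg}(i), applied to each column with zero inhomogeneous terms and $\eta=0$, gives
\[
(G+\cM+\cL\Theta)\Phi=0,\qquad(\cL^\top+\cN\Theta)\Phi=0.
\]
Since $\Phi$ is invertible, \eqref{alg2} holds.

To prove $\cN\ge0$, fix a unit vector $e\in\R^m$ and put
\[
\varphi=(1+|\cN|)^{-1}\one_{\{\ip{\cN e}{e}<0\}}\,e.
\]
Let $X^\varphi$ solve the homogeneous state equation from zero with $u=\Theta X^\varphi+\varphi$. Put $\chi=\Phi^{-1}X^\varphi$ and $\tau_j=j\wedge\inf\{t:|\chi(t)|\ge j\}$, so that $\tau_j\uparrow\infty$. The state corresponding to $\varphi\one_{[0,\tau_j]}$ is $\xi=\Phi\,\chi(\cdot\wedge\tau_j)$. Therefore
\[
w=(\xi,\Theta\xi+\varphi\one_{[0,\tau_j]})\in\Ad^0(0,y).
\]
We have $|\ip{P\xi}{\xi}|\le j|\bY||\xi|$ and $|\ip{\cN\varphi}{\varphi}|\le1$. By Lemma \ref{est}(i), \eqref{square} is then a uniformly integrable martingale whose first term tends to zero. Convexity gives
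\[
0\le J^0(w)=\E_y\int_0^{\tau_j}\ip{\cN\varphi}{\varphi}\,ds.
\]
By the choice of $\varphi$, this forces $\ip{\cN e}{e}\ge0$ a.e.\ on $[0,\tau_j]$. Let $j\to\infty$ and let $e$ run through a countable dense set. We conclude that $P$ is a stabilizing solution with stabilizing gain $\Theta$.

Finally, let $Y\in\cS^2_y$ be an adjoint process of the outcome $(X^\circ,u^\circ)$ at $(0,y)$, and put $\eta=Y-PX^\circ\in\cI_y$. Lemma \ref{alg} gives \eqref{eta} and \eqref{nu}. Hence every optimal strategy is of the form described in (iii).
\end{proof}

\section{Necessity of the non-explosion conditions}\label{sec-sharp}

We say that an environment has the \emph{equivalence property} if every open-loop solvable Problem (E-SLQ) in that environment is closed-loop solvable, whatever $n$, $m$ and the data.

A bounded Borel function $f\ge0$ is \emph{$1$-excessive} if $e^{-t}\E_yf(\alpha_t)\uparrow f(y)$ as $t\downarrow0$, for every $y$. We use the classical fact that $f(\alpha)$ then has a.s.\ c\`adl\`ag paths (see \cite[Chapter II]{BG} and \cite{Sharpe}).

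\begin{theorem}\label{sharp}
\textup{(a)} In any environment, \textup{(N)} implies the equivalence property, and the equivalence property implies \Ne. An independent environment has the equivalence property if and only if \Ne\ holds.

\noindent\textup{(b)} For a Brownian environment, the following are equivalent:
\begin{enumerate}
\item[(i)] the equivalence property holds;
\item[(ii)] for every bounded Borel $1$-excessive $f$, the process $f(\alpha)$ is a.s.\ continuous under every $\PP_y$;
\item[(iii)] condition \textup{(N)} holds.
\end{enumerate}
Whenever \Ne\ fails, or \textup{(N)} fails in a Brownian environment, there is a homogeneous counterexample with $n=1$ and $\bQ\ge0$ that satisfies \textup{(H1)} with $\Sigma=0$.
\end{theorem}

All counterexamples come from one construction.

\begin{lemma}\label{test}
Let $n=1$, $A=-\lambda<0$ and $C_k=0$. Let $B,D_k$ be constant, and let the inhomogeneous terms vanish. For a Borel map $K:E\to\R^m$, consider
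\begin{equation}\label{testcost}
J^0(X,u)=\E_y\int_0^\infty\frac{|u-K(\alpha_t)X|^2}{1+|K(\alpha_t)|^2}\,dt.
\end{equation}
Suppose that for every $y$ there is a pair $(\xi,K(\alpha)\xi)\in\Ad^0(1,y)$, and that for some $y$ the process $\xi$ reaches zero with positive probability. Then the problem is open-loop solvable but not closed-loop solvable.
\end{lemma}
\begin{proof}
The weight $\bQ$ in \eqref{testcost} is bounded and nonnegative. The pair $x(\xi,K\xi)$ has zero cost, so it is optimal.

Suppose that an optimal strategy with gain $\Theta$ exists. Then $(\Phi_\Theta,\Theta\Phi_\Theta)$ has zero cost. Since $\Phi_\Theta>0$, we get $\Theta(\alpha)=K(\alpha)$ a.e. Hence $\xi$ solves \eqref{flow}, and $\xi=\Phi_\Theta$ never vanishes. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
(a) Sufficiency is Theorem \ref{main}(a). Suppose that $\theta$ is an explosive rate of finite energy, with $\lambda$ as in \eqref{energy}. Take $dX=(-\lambda X+u)dt$, $K=-\theta$, and
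\[
\xi(t)=\cE(t)^{1/2}\one_{\{t<T_\theta\}}.
\]
By Lemma \ref{rate}(i), $\xi$ is continuous at $T_\theta$, and it solves $\xi'=-(\lambda+\theta)\xi$. Moreover $\xi\le e^{-\lambda t}$ and $\|\theta\xi\|_y^2=v(y)<\infty$. So Lemma \ref{test} applies.

\smallskip
(b) The implication (iii) $\Rightarrow$ (i) is part of (a).

\emph{(ii) $\Rightarrow$ (iii).} Let $\theta$ be a rate, $T=T_\theta$ and $f(y)=\E_ye^{-T}<1$. Since $e^{-t}\E_yf(\alpha_t)=\E_ye^{-(t+T\circ\vartheta_t)}$ and $T>0$, the function $f$ is $1$-excessive. The times $T_j=j\wedge\inf\{t:\int_0^t\theta^2ds\ge j\}$ increase to $T$, and $T_j<T$ by Lemma \ref{rate}(i). By \eqref{markov},
\[
\E_ye^{-T}=\E_y[e^{-T_j}f(\alpha_{T_j})]\longrightarrow\E_y[e^{-T}f(\alpha_T);\,T<\infty].
\]
As $f<1$ everywhere, $T=\infty$ a.s.

\emph{(i) $\Rightarrow$ (ii).} Suppose that (ii) fails for $f$. For a suitable $\varepsilon>0$, the first time $T$ at which $f(\alpha)$ has a jump of size at least $\varepsilon$ is finite with positive probability under some $\PP_y$. Measuring jumps by the oscillation of $f(\alpha)$ along rational times makes $T$ an $(\F^0_{t+})$-stopping time. Under every $\PP_y$, we have $T>0$ a.s.\ and $T=t+T\circ\vartheta_t$ a.s.\ on $\{t<T\}$.

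Put $g(y)=\E_y[1-e^{-T}]\in(0,1]$ and $\psi(t)=\E_y[e^{-(t\wedge T)}-e^{-T}\mid\F_t]$. By the Markov property, for each $t$,
\begin{equation}\label{psi}
\psi(t)=e^{-t}g(\alpha_t)\one_{\{t<T\}}\quad\text{a.s.}
\end{equation}
The filtration is Brownian, so $\psi$ has a continuous version with
\[
d\psi=-e^{-t}\one_{\{t<T\}}dt+\varphi_kdW_k,\qquad\varphi\in L^2_y.
\]
We claim that $\varphi$ has feedback form. By \eqref{psi}, the function $\gamma^j(y)=j\,\E_y[\psi(1/j)W(1/j)]$ is Borel, and
\[
j\,\E_y\big[\psi(t+1/j)\big(W(t+1/j)-W(t)\big)\mid\F_t\big]=e^{-t}\one_{\{t<T\}}\gamma^j(\alpha_t).
\]
The drift of $\psi$ is bounded by $1$. Hence the left side differs from $j\,\E_y[\int_t^{t+1/j}\varphi\,ds\mid\F_t]$ by at most $\sqrt{d/j}$. Let $\gamma=\lim_j\gamma^j$ where the limit exists and is finite, and $\gamma=0$ elsewhere. Lemma \ref{cond}(ii) gives $\varphi(t)=e^{-t}\one_{\{t<T\}}\gamma(\alpha_t)$ a.e.

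Now take $m=1+d$ and
\[
dX=(-X+u_0)\,dt+u_kdW_k,\qquad K=(1-1/g,\ \gamma/g),\qquad\xi=\psi/g(y).
\]
By \eqref{psi}, $K(\alpha)\psi=(\psi-e^{-t}\one_{\{t<T\}},\varphi)$ a.e. Thus $(\xi,K\xi)\in\Ad^0(1,y)$. The process $\xi$ vanishes on $[T,\infty)$, so Lemma \ref{test} shows that (i) fails.
\end{proof}

\begin{remark}
The proof of (ii) $\Rightarrow$ (iii) works in any environment in which bounded Borel $1$-excessive functions are \emph{regular}. This means that $f(\alpha_{\tau_j})\to f(\alpha_\tau)$ a.s.\ on $\{\tau<\infty\}$ whenever stopping times $\tau_j$ increase to $\tau$. Under the duality assumptions of \cite[Chapter VI]{BG}, regularity of excessive functions is a classical form of Hunt's hypothesis that semipolar sets are polar; see also \cite{HSW}. We do not use that equivalence.
\end{remark}

\section{Examples}\label{sec-ex}

We now decide the conditions for several classes of processes. In this section, $\beta$ is a Brownian motion that may be coupled with $W$ in any way compatible with \eqref{markov}. Part (b) of the first result has an analogue for Hunt's hypothesis due to Silverstein \cite{Silverstein}; we give a direct proof by time reversal.

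\begin{proposition}\label{classes}
Condition \textup{(N)}, and hence the equivalence property, holds in each of the following cases.
\begin{enumerate}
\item[(a)] Almost surely, $\alpha$ takes finitely many values on each bounded interval. This covers all non-explosive pure jump processes, with no bound on their rates.
\item[(b)] The semigroup of $\alpha$ is symmetric with respect to a $\sigma$-finite measure $\fm$, and all resolvent measures are absolutely continuous with respect to $\fm$.
\item[(c)] $E\subset\R^l$ is open and $d\alpha=\mu(\alpha)dt+\kappa(\alpha)d\beta$, where $\mu$ and $\kappa$ are smooth, $\kappa\kappa^\top>0$ on $E$, and $\alpha$ does not leave $E$ in finite time.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\theta$ be a rate and $T=T_\theta$. In case (a), $\theta(\alpha)$ is bounded on bounded intervals, so $T=\infty$.

(b) For countable ordinals $\iota$, define stopping times by $S_0=0$ and $S_{\iota+1}=S_\iota+T\circ\vartheta_{S_\iota}$, taking suprema at limit ordinals. By \eqref{markov}, $S_{\iota+1}>S_\iota$ a.s.\ on $\{S_\iota<\infty\}$. Let $\fm'$ be a probability measure equivalent to $\fm$. The numbers $\E_{\fm'}e^{-S_\iota}$ decrease strictly as long as they are positive. Hence $S_{\iota_0}=\infty$ holds $\PP_\fm$-a.e.\ for some countable $\iota_0$.

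Fix $t>0$. The event $H=\{S_{\iota_0}\ge t\}$ is Borel, depends only on $\alpha$ on $[0,t)$, and has null complement. On $H$, each $s<t$ lies in some $[S_\iota,S_{\iota+1})$, so $\theta(\alpha)^2$ is integrable on a right neighbourhood of $s$.

By symmetry, the law of $(\alpha_s)_{s<t}$ under $\PP_\fm$ is invariant under the reversal $s\mapsto\alpha_{(t-s)-}$. So almost every reversed path belongs to $H$. This means that $\theta(\alpha)^2$ is integrable on a left neighbourhood of every $s\in(0,t]$. Lemma \ref{rate}(i) gives $\PP_\fm(T\le t)=0$, and Lemma \ref{rate}(ii) completes the proof.

(c) Suppose first that $E=\R^l$, that $\mu$ and $a=\kappa\kappa^\top$ are bounded together with all derivatives, and that $a\ge cI$. The diffusion with generator $\frac12\operatorname{div}(a\nabla)$ satisfies (b) with Lebesgue measure. By Girsanov's theorem, its law on each bounded interval is equivalent to that of $\alpha$. Condition (N) depends only on the null sets of these laws, so it holds for $\alpha$.

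In general, let $O$ be an open ball with $\overline O\subset E$. Choose a diffusion $\alpha'$ of the preceding kind whose generator agrees with that of $\alpha$ near $\overline O$. Then $\theta\one_O$ is a rate for $\alpha'$, so it is not explosive for $\alpha'$. Consequently, from any point of $O$, the integral of $\theta(\alpha)^2$ is a.s.\ finite at all times before $\alpha$ leaves $O$.

If $T<\infty$, then $\alpha$ stays during $[r,T]$ in a ball $O$ from a fixed countable base, for some rational $r<T$. By Lemma \ref{rate}(i), $\int_r^T\theta^2ds=\infty$. The Markov property at $r$ shows that this event is null.
\end{proof}

The next criterion applies to L\'evy processes with arbitrary drift.

\begin{proposition}\label{levy}
Let $\alpha$ be a L\'evy process on $\R^l$ whose resolvent is absolutely continuous with respect to Lebesgue measure. Suppose that its L\'evy measure dominates a positive multiple of Lebesgue measure on some ball. Then \Ne\ holds.
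\end{proposition}
\begin{proof}
Let $\theta$ be a rate of finite energy, with $v$ and $\cE$ as in \eqref{energy}, and let $T=T_\theta$.

We first show that $v$ is locally integrable. We may assume that the ball is $B(a,2r)$ and that its closure does not contain $0$. Let $S$ be the first time at which $\alpha$ has a jump lying in this ball. The jump is independent of $S$ and of the path on $[0,S)$, and its law dominates a multiple of Lebesgue measure on the ball. The event
\[
H=\Big\{\int_0^S\theta^2ds<\infty,\ |\alpha_{S-}-y|<r\Big\}
\]
has positive $\PP_y$-probability. Indeed, $T>0$, and $S$ is exponential and independent of the process obtained by removing these jumps. By \eqref{markov},
\[
\infty>v(y)\ge\E_y[\one_H\cE(S)v(\alpha_S)]\ge c\,\E_y[\one_H\cE(S)]\int_{B(y+a,r)}v(y')\,dy'.
\]
Since $y$ is arbitrary, $v$ is locally integrable.

On $\{T\le1\}$, Lemma \ref{rate}(i) and the Cauchy--Schwarz inequality give
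\[
1=\Big(\int_0^T\theta\,e^{-\int_0^t\theta\,ds}dt\Big)^2\le e^{2\lambda}\,T\int_0^T\theta^2\cE\,dt.
\]
Thus $v(y)\ge e^{-2\lambda}\E_y[T^{-1};T\le1]$. For a ball $O$ and $t>0$, the Markov property and the invariance of Lebesgue measure now yield
\[
\int_{\R^l}\E_y\int_0^t\one_O(\alpha_s)\frac{\one_{\{s<T\le s+1\}}}{T-s}\,ds\,dy\le e^{2\lambda}\,t\int_Ov(y)\,dy<\infty.
\]
The inner time integral is infinite if $T<t$ and $\alpha$ stays in $O$ up to $T$. Letting $t$ and $O$ increase, we get $\PP_y(T<\infty)=0$ for almost all $y$. Lemma \ref{rate}(ii) completes the proof.
\end{proof}

In the opposite direction, one noiseless direction with nonzero drift destroys the equivalence. The proof uses a blow-up barrier of Keller--Osserman type.

\begin{proposition}\label{degenerate}
Let $d\alpha=\mu(\alpha)dt+\kappa(\alpha)d\beta$ on $\R^l$, with Lipschitz coefficients. Suppose that there are a unit vector $e$ and a point $y_0$ such that $\kappa^\top e=0$ near $y_0$ and $\ip{\mu(y_0)}{e}\ne0$. Then \Ne\ fails, and so does the equivalence property.
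\end{proposition}
\begin{proof}
Write $B_r=B(0,r)$. After an affine change of coordinates, the first row of $\kappa$ vanishes on $B_4$ and $\mu_1\ge\mu_0>0$ there. Choose smooth functions $\phi,\chi$ with values in $[0,1]$ such that $\phi=0$ on $B_1$, $\phi=1$ off $B_2$, $\chi=1$ on $B_2$, and $\chi=0$ off $B_3$. Put
\[
\delta=\phi^2-y_1,\qquad w=\frac{\chi}{\delta}\ \text{ on }\{y_1<0\},\qquad w=0\ \text{ on }\{y_1\ge0\}.
\]
The function $w$ is smooth outside $H=\{y_1=0\}\cap\overline{B_3}$. Let $\mathcal G$ be the generator of $\alpha$. On $B_2\cap\{y_1<0\}$,
\[
\mathcal Gw=-\delta^{-2}\mathcal G\delta+\delta^{-3}|\kappa^\top\nabla\delta|^2,\qquad|\kappa^\top\nabla\delta|^2=4\phi^2|\kappa^\top\nabla\phi|^2\le c\delta.
\]
On the rest of $\{y_1<0\}$ we have $\delta\ge1$, and $\mathcal Gw$ is bounded. Hence $\mathcal Gw\le\lambda(1+w^2)$ outside $H$, for some $\lambda>0$. Take $\theta=\lambda w$.

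While $\alpha$ is in $B_4$, its first coordinate is strictly increasing. So its visits $S_1<S_2<\cdots$ to $H$ at positive times do not accumulate. Moreover, $w(\alpha)=0$ at each visit to $H$, including one at time zero, and for a short time afterwards. In particular, $\theta$ is a rate.

Put $S_0=0$ and $\cE(\infty)=0$. On $[S_j,S_{j+1})$, the drift of $(1+w(\alpha))\cE$ is
\[
[\mathcal Gw-2\lambda(1+w)^2]\,\cE\le-\lambda w^2\cE.
\]
Localization and Fatou's lemma give
\[
\lambda\,\E_y\int_{S_j}^{S_{j+1}}w^2\cE\,dt+\E_y\cE(S_{j+1})\le\E_y\big[(1+w(\alpha_{S_j}))\cE(S_j)\big].
\]
Since $w(\alpha_{S_j})=0$ for $j\ge1$, summation yields $v(y)\le\lambda(1+w(y))<\infty$.

Finally, start from $y=(-\varepsilon,0,\dots,0)$ with $\varepsilon$ small. With positive probability $\alpha$ stays in $B_1$ until time $\varepsilon/\mu_0$, and so it reaches $H$ by then. On this event $w(\alpha_t)\ge c/(S_1-t)$ for $t<S_1$. Therefore $\theta$ is explosive.
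\end{proof}

\begin{corollary}\label{gauss}
Let $d\alpha=(M\alpha+a)dt+\kappa\,d\beta$ on $\R^l$, with constant $M$, $a$ and $\kappa$. The equivalence property holds if and only if $a$ and all columns of $M$ belong to the range of $\kappa$.
\end{corollary}
\begin{proof}
If the condition holds, $\alpha$ stays in the affine space $y+\operatorname{range}\kappa$. There it is either constant or an elliptic diffusion, so Proposition \ref{classes} gives (N). Otherwise there are a unit vector $e$ orthogonal to the range of $\kappa$ and a point $y_0$ with $\ip{My_0+a}{e}\ne0$. Then Proposition \ref{degenerate} applies.
\end{proof}

For $M=0$, this is the range condition that Hu and Sun \cite{HS} found for Hunt's hypothesis.

\begin{example}
Let $d=1$. The equivalence property holds for the Ornstein--Uhlenbeck environment $d\alpha=-\alpha\,dt+dW$. It fails for the Langevin environment
\[
d\alpha^1=\alpha^2dt,\qquad d\alpha^2=-(\alpha^1+\alpha^2)\,dt+dW,
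\]
although that process is time-homogeneous, exponentially ergodic and has smooth positive transition densities.
\end{example}

\begin{example}
For the clock $\alpha_t=y+t$, the equivalence property fails by Corollary \ref{gauss}, in agreement with \cite{SLY}. Now add to the clock a compound Poisson process, independent of $W$, with uniformly distributed jumps and any positive intensity. By Proposition \ref{levy}, \Ne\ holds and the equivalence is restored. Nevertheless, $\theta(y)=|y|^{-1}\one_{\{y<0\}}$ is an explosive rate. Thus \Ne\ is strictly weaker than (N).
\end{example}

\begin{example}
The equivalence property can fail on a countable state space. Let $E=\mathbb N\cup\{\infty\}$. Let $\alpha$ jump from $j$ to $j+1$ with intensity $2^j$, and let it be absorbed at $\infty$, which it reaches in finite time. Take $\theta(j)=2^j$ and $\theta(\infty)=0$.

The visit to $j$ adds $2^j$ times a standard exponential variable to $\int\theta^2ds$, so $\theta$ is explosive. Apart from the discount accumulated earlier, that visit contributes at most $2^j/3$ to the energy. It also multiplies the expected discount by at most $1/3$. Hence $v(j)\le\sum_{i\ge0}2^{j+i}3^{-i-1}=2^j$, and \Ne\ fails.
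\end{example}

\begin{example}\label{ex-unb}
Let $\alpha$ be a real Brownian motion. Take $dX=(-X+u)dt$ and the cost \eqref{testcost} with $K(y)=-|y|$. The unique optimal pair at $(x,y)$ is
\[
X(t)=x\exp\Big(-t-\int_0^t|\alpha_s|ds\Big),\qquad u=-|\alpha|X.
\]
Every optimal gain agrees with $-|y|$ for almost all $y$, so no bounded gain is optimal. Integrating over $[0,1/|y|]$ shows that $\|u\|_y^2\ge c\,x^2|y|$ for large $|y|$. Thus, under the hypotheses of Theorem \ref{main}, neither the optimal gains nor the norms of the optimal controls need be bounded in $y$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AZM} M. Ait Rami, X. Y. Zhou and J. B. Moore, \emph{Well-posedness and attainability of indefinite stochastic linear quadratic control in infinite time horizon}, Systems Control Lett., 41 (2000), pp.~123--133.

\bibitem{BG} R. M. Blumenthal and R. K. Getoor, \emph{Markov Processes and Potential Theory}, Academic Press, 1968.

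\bibitem{CTT} J. Claisse, D. Talay and X. Tan, \emph{A pseudo-Markov property for controlled diffusion processes}, SIAM J. Control Optim., 54 (2016), pp.~1017--1029.

\bibitem{DWXZ} K. Ding, F. Wu, J. Xiong and X. Zhang, \emph{Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system}, arXiv:2607.24004, 2026.

\bibitem{Dixmier} J. Dixmier, \emph{Von Neumann Algebras}, North-Holland, 1981.

\bibitem{ES} H. J. Engelbert and W. Schmidt, \emph{On the behaviour of certain functionals of the Wiener process and applications to stochastic differential equations}, in Stochastic Differential Systems, Lecture Notes in Control and Inform. Sci. 36, Springer, 1981, pp.~47--55.

\bibitem{FB} M. D. Fragoso and J. Baczynski, \emph{Optimal control for continuous-time linear quadratic problems with infinite Markov jump parameters}, SIAM J. Control Optim., 40 (2001), pp.~270--297.

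\bibitem{HS} Z.-C. Hu and W. Sun, \emph{Hunt's hypothesis (H) and Getoor's conjecture for L\'evy processes}, Stochastic Process. Appl., 122 (2012), pp.~2319--2328.

\bibitem{HSW} Z.-C. Hu, W. Sun and L.-F. Wang, \emph{Two theorems on Hunt's hypothesis (H) for Markov processes}, arXiv:1903.00050, 2019.

\bibitem{Krylov} N. V. Krylov, \emph{On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes}, Math. USSR-Izv., 7 (1973), pp.~691--709.

\bibitem{LZA} X. Li, X. Y. Zhou and M. Ait Rami, \emph{Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon}, J. Global Optim., 27 (2003), pp.~149--175.

\bibitem{LWZ} Q. L\"u, T. Wang and X. Zhang, \emph{Characterization of optimal feedback for stochastic linear quadratic control problems}, Probab. Uncertain. Quant. Risk, 2 (2017), article 11.

\bibitem{MWWY} H. Mei, R. Wang, Q. Wei and J. Yong, \emph{Infinite horizon mean-field linear-quadratic optimal control problems with switching and indefinite-weighted costs}, arXiv:2503.17622, 2025.

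\bibitem{MWY} H. Mei, Q. Wei and J. Yong, \emph{Linear-quadratic optimal control for mean-field stochastic differential equations in infinite-horizon with regime switching}, arXiv:2501.00981, 2025.

\bibitem{Protter} P. E. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.

\bibitem{Sharpe} M. Sharpe, \emph{General Theory of Markov Processes}, Academic Press, 1988.

\bibitem{Silverstein} M. L. Silverstein, \emph{The sector condition implies that semipolar sets are quasi-polar}, Z. Wahrsch. Verw. Gebiete, 41 (1977), pp.~13--33.

\bibitem{SLY} J. Sun, X. Li and J. Yong, \emph{Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems}, SIAM J. Control Optim., 54 (2016), pp.~2274--2308.

\bibitem{SXY} J. Sun, J. Xiong and J. Yong, \emph{Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls}, Ann. Appl. Probab., 31 (2021), pp.~460--499.

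\bibitem{SY} J. Sun and J. Yong, \emph{Stochastic linear quadratic optimal control problems in infinite horizon}, Appl. Math. Optim., 78 (2018), pp.~145--183.

\bibitem{Tang} S. Tang, \emph{General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations}, SIAM J. Control Optim., 42 (2003), pp.~53--75.

\bibitem{WSY} H. Wang, J. Sun and J. Yong, \emph{Weak closed-loop solvability of stochastic linear-quadratic optimal control problems}, Discrete Contin. Dyn. Syst., 39 (2019), pp.~2785--2805.

\bibitem{WLZ} F. Wu, X. Li and X. Zhang, \emph{Stochastic linear quadratic optimal control problems with regime-switching jumps in infinite horizon}, arXiv:2403.00288, 2024.

\end{thebibliography}
\end{document}
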